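\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Kn}{\mathsf K_n}
\newcommand{\Dn}{\mathsf D_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the Rank Bottleneck in Knowledge Distillation: An Eckart--Young Law for Relative Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and He bound the generalization gap of a distilled student through a Kullback--Leibler divergence between the student and teacher processes. In their linear Gaussian model, a rank-$r$ student is charged for the energy lost by truncating a singular value decomposition. We study the smallest possible charge over all randomized rank-$r$ students that use the teacher's covariance. Let $s_1\ge s_2\ge\cdots$ be the singular values of the whitened teacher mean, let $T=\sum_{i>r}s_i^2$, and let $H=\sum_{i\le r}s_i^{-2}$. If $H<2$, the optimal cost is of order $T$. If $H>2$, it is of order $\min\{T,\gamma^2\}$, where $\gamma$ is the ridge parameter at which the effective dimension equals $r$. These bounds hold for every spectrum, rank and dimension, with constants that depend only on the distance from $H$ to $2$. The threshold is sharp: the cost can drop by a factor of order $r$ across it. For nondegenerate fixed designs in fixed dimension, we obtain the exact linear growth rate of the optimal divergence. In a high-dimensional example, the optimal divergence tends to zero, while it diverges for every student whose center is a deterministic function of the pseudo-data.
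\end{abstract}

\begin{IEEEkeywords}
Knowledge Distillation, Low-Rank Approximation, Relative Entropy, Lower Bounds, Phase Transitions
\end{IEEEkeywords}

\section{Introduction}
Knowledge distillation \cite{hinton} trains a small student on the outputs of a larger teacher. When the student is constrained in rank, its approximation cost is commonly assessed with the Eckart--Young theorem \cite{ey}, applied to a data-weighted teacher matrix \cite{drone,sadlora}. Li and He \cite{lihe} brought this cost into an information-theoretic analysis. They prove $\mathrm{gen}_S\le\mathrm{gen}_T+\sigma\sqrt{2\Kn}$ when the teacher's generalization gap is $\sigma^2$-sub-Gaussian. The \emph{distillation divergence} $\Kn$ compares the laws of the two training processes. For a Gaussian student with a low-rank center, they bound $\Kn$ by convexity, and the capacity term that results is a truncation residual. No argument that passes through the mean squared error of the center can go below the Eckart--Young value. However, $\Kn$ compares distributions, and a random low-rank center can have a full-rank mean while its fluctuations are masked by the student's own noise.

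Two neighboring lines of work treat parts of this effect. Unbiased random low-rank approximations appear in online learning \cite{nobacktrack}, and their minimum mean squared error is known exactly \cite{benzing,barnes}. For random sketches, the squared error is governed by an implicit ridge parameter \cite{derezinski}. In squared error, randomization never beats truncation. Separately, the second moment method \cite{ingster} shows when a random low-rank signal cannot be told from pure noise \cite{carpentier,pwbm}, and a spike becomes visible in the spectrum above a critical strength \cite{bbp,feral}. In those detection problems the reference distribution is centered. Here the reference has an arbitrary mean of higher rank, and a converse must hold for \emph{every} distribution on low-rank matrices. We know of no earlier characterization of this problem.

This work determines the optimal cost up to constants, outside an arbitrarily small window around one critical value. We assume throughout that the student uses the teacher's covariance, as recommended in \cite{lihe}. The deciding quantity is the sum $H$ of the inverse squares of the $r$ largest whitened singular values. For $H$ bounded below $2$, no randomized student improves on truncation by more than a constant factor. For $H$ bounded above $2$, the optimal cost is the smaller of the truncation residual and the square of the implicit ridge parameter, up to constants. The critical value is the same for all spectra and dimensions.

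Our second contribution applies this law to the case study of \cite{lihe}. In fixed dimension with a nondegenerate fixed design, the leading truncation term can be halved and cannot be reduced further. In high dimension, truncation can lose a polynomial factor. We show this for power-law spectra, and for the whole of $\Kn$ in an example with a strongly regularized teacher.

\section{Preliminaries and Problem Formulation}

\subsection{Notation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The matrix $G$ has independent $\mathcal N(0,1)$ entries and is independent of everything else. Its size is given by the context. The KL divergence between random matrices means that between their laws. The letters $c,C$ denote positive universal constants, and $\asymp_\delta$ denotes equality up to factors that depend only on $\delta$.

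\subsection{The Teacher and Student Processes}
\paragraph{Gibbs Teacher} We use the linear Gaussian model of \cite{lihe}. The data are $D_n=(X_n,Y_n)$, where $X_n\in\R^{d\times n}$ and $Y_n\in\R^{k\times n}$ equals $W_\star X_n$ plus independent $\mathcal N(0,\nu^2)$ entries. With prior precision $\lambda_0>0$ and inverse temperature $\beta>0$, set
\[
\Sigma_T=\Big(\lambda_0I+\frac{\beta}{\nu^2}X_nX_n^\top\Big)^{-1},\quad
\bar W(D_n)=\frac{\beta}{\nu^2}Y_nX_n^\top\Sigma_T .
\]
The teacher $W_T\sim q_T(\cdot|D_n)$ has mean $\bar W(D_n)$ and independent Gaussian rows of covariance $\Sigma_T$. The pseudo-dataset is $\hat D_n=(X_n,\hat Y_n)$, where $\hat Y_n$ equals $W_TX_n$ plus fresh label noise.

\paragraph{Rank-$r$ Student} A student outputs $\Theta=\Theta^\circ+G\Sigma_T^{1/2}$. Its \emph{center} $\Theta^\circ$ has rank at most $r$ and may be any randomized function of $(D_n,W_T,\hat D_n)$. The projection of $W_T$ used in \cite{lihe} is one such center. The distillation divergence and the dataset shift are
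\[
\Kn=\KL\big((\hat D_n,\Theta)\,\|\,(D_n,W_T)\big),\quad \Dn=\KL(\hat D_n\|D_n).
\]
Let $\Kn^\star$ be the infimum of $\Kn$ over all students. Let $\Kn^{\det}$ be the infimum over centers that are deterministic functions of $\hat D_n$.

\subsection{The Rank-Bottleneck Cost}
For $A\in\R^{k\times d}$, define
\[
\Psi_r(A)=\inf_{L}\ \KL(L+G\,\|\,A+G),
\]
where $L$ ranges over random matrices of rank at most $r$. Let $s_1\ge\dots\ge s_m>0$ be the nonzero singular values of $A$, and put
\[
T_j=T_j(A)=\sum_{i>j}s_i^2,\qquad H_j=\sum_{i\le j}s_i^{-2}.
\]
The cost vanishes for $r\ge m$. For $1\le r<m$, we abbreviate $T=T_r$ and $H=H_r$, and define $\gamma>0$ by
\begin{equation}\label{eq:gamma}
\sum_{i=1}^m\frac{s_i^2}{s_i^2+\gamma}=r .
\end{equation}
This is the implicit ridge parameter of a rank-$r$ sketch \cite{derezinski}. By the Eckart--Young theorem, the best deterministic $L$ costs exactly $T/2$, so
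\begin{equation}\label{eq:trunc}
\Psi_r(A)\le T/2 .
\end{equation}

\begin{proposition}[Reduction to the Bottleneck Cost]\label{prop:red}
With $\hat A=\bar W(\hat D_n)\Sigma_T^{-1/2}$,
\[
\Kn^\star=\Dn+\E\Psi_r(\hat A),\qquad \Kn^{\det}=\Dn+\tfrac12\E T_r(\hat A).
\]
\end{proposition}
\begin{proof}[Proof Sketch]
Apply the chain rule and whiten by $\Sigma_T^{-1/2}$, which preserves rank.
\end{proof}

The chain rule evaluates the teacher kernel at $\hat D_n$, whereas the case study in \cite{lihe} evaluates it at $D_n$. Our two theorems hold for each fixed $A$, so they also apply to that comparison, conditionally on $D_n$.

\section{Bounds on the Rank-Bottleneck Cost}
In the next three subsections, $A$ is arbitrary, $1\le r<\rank A$, and $\delta\in(0,1]$. Complete proofs are in the Appendix.

\subsection{Upper Bound via Random Rotations}
\begin{theorem}[Bottleneck Upper Bound]\label{thm:up}
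If $H\ge2+\delta$, then
\[
\Psi_r(A)\le C\delta^{-4}\gamma^2 .
\]
\end{theorem}
\begin{proof}[Proof Sketch]
Split the squared singular values at a large multiple of $\gamma$. From the upper part, delete a random subspace that favors the weaker directions. Spend the rank so gained on an unbiased random sketch of the lower part. Both errors are spread over many directions, and a second moment computation bounds their divergence from pure noise. The condition $H>2$ keeps the second moment of the deletion under control.
\end{proof}

In general this student gives up part of the leading singular space, which truncation would retain in full.

\subsection{Lower Bounds via Two Test Functions}
\begin{theorem}[Bottleneck Lower Bounds]\label{thm:low}\leavevmode
\begin{itemize}
\item[(i)] If $H\le2-\delta$, then $\Psi_r(A)\ge c\,\delta^4\,T$.
\item[(ii)] For every value of $H$, $\Psi_r(A)\ge c\min\{T,\gamma^2\}$.
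\end{itemize}
\end{theorem}
\begin{proof}[Proof Sketch]
Take $A$ diagonal. A weighted Eckart--Young inequality gives a quadratic function that is large on every rank-$r$ matrix. It accounts for the discarded singular values with $s_i^2=O(\gamma)$. To detect the larger ones, restrict to a leading block and use the lowest eigenvalues of the symmetrized observation. Noise shifts these eigenvalues by an amount that depends on the unknown center. Convexity of the trace of the inverse bounds this shift by a \emph{linear} statistic, which we subtract. The corrected eigenvalues separate $A$ from all rank-$r$ centers when $H<2$. The Donsker--Varadhan inequality turns both separations into KL bounds.
\end{proof}

\subsection{A Sharp Threshold}
Together with \eqref{eq:trunc}, the theorems give our main result.

\begin{corollary}[Eckart--Young Law for Relative Entropy]\label{cor:main}
\[
\Psi_r(A)\asymp_\delta
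\begin{cases}
T,& H\le2-\delta,\\
\min\{T,\gamma^2\},& H\ge2+\delta .
\end{cases}
\]
\end{corollary}

\begin{remark}[The Value $2$ Cannot Be Moved]
For $A=sI_{r+1}$ we have $H=r/s^2$, $T=r/H$ and $\gamma=1/H$. Fix $H$ and let $r\to\infty$. The cost is of order $r$ if $H<2$ and of order $1$ if $H>2$. For the particular center $s(I-uu^\top)$, with $u$ uniform on the sphere, this is the spiked Wigner threshold \cite{feral,pwbm}. Theorem~\ref{thm:low} shows that no other center, symmetric or not, has a better threshold.
\end{remark}

\begin{corollary}[Power-Law Spectra]\label{cor:power}
Let $s_i^2=\rho\, i^{-\alpha}$ for $i\le m$, where $\rho>0$, $\alpha>1$ and $m\ge2r$. Then, with no restriction on $H$,
\[
\Psi_r(A)\asymp_\alpha\min\{\rho\,r^{1-\alpha},\ \rho^2r^{-2\alpha}\}.
\]
\end{corollary}

For large $\rho$ and sufficiently large $m$, the rank needed for a bounded cost is therefore of order $\rho^{1/\alpha}$. Truncation needs order $\rho^{1/(\alpha-1)}$. At $\alpha=2$, the saving is quadratic.

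\subsection{The Linear Gaussian Case Study Revisited}
We now return to the full divergence, with a deterministic design.

\begin{corollary}[Optimal Distillation Divergence]\label{cor:case}\leavevmode
\begin{itemize}
\item[(a)] Fix $k,d,r,\lambda_0,\beta,\nu,W_\star$, and suppose $X_nX_n^\top/n\to\Sigma_X\succ0$. Then
\[
\lim_{n\to\infty}\frac{\Kn^\star}{n}=\frac{\beta}{2\nu^2}\,T_r\big(W_\star\Sigma_X^{1/2}\big).
\]
\item[(b)] Let $k=d\ge10$, $r=\lfloor d/10\rfloor$, $X_nX_n^\top=nI$, $\nu=\beta=1$, $W_\star=0$, and $n/(n+\lambda_0)=d^{-3/2}$. Then
\[
\Kn^\star\le C/d,\qquad \Kn^{\det}\ge\sqrt d/4 .
\]
\end{itemize}
\end{corollary}

In part (a), the prediction-space residual in the bound of \cite{lihe} is $(\beta/\nu^2)\E T_r(W_TX_n)$, whose growth rate is twice the optimal one. If $\rank W_\star>r$ and $\sigma\asymp n^{-1/2}$, the penalty $\sigma\sqrt{2\Kn}$ thus stays bounded away from zero for every student in our class. This limits what the divergence can certify. It is not a lower bound on the generalization gap itself. In part (b), Pinsker's inequality shows that a student with a tenth of the rank can make the two processes asymptotically indistinguishable.

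\section{Conclusion and Future Work}
For Gaussian students with the teacher's covariance, we determined the order of the rank-bottleneck cost whenever $H$ is bounded away from $2$. Below the threshold, the truncation residual has the right order. Above it, the residual must be replaced by $\min\{T,\gamma^2\}$. Three questions remain open: the behavior as $H\to2$, where the bounds that hold uniformly are $c\min\{T,\gamma^2\}\le\Psi_r(A)\le T/2$; the leading constants; and the further gain available when the student's covariance is optimized together with its center.

\onecolumn
\section{Appendix}

\subsection{Preliminary Tools}

\subsubsection{Standard Gaussian inequalities}
Let $Z$ be a random matrix, $Z'$ an independent copy, and $\mathcal K=\KL(Z+G\|G)$. We use
\begin{align}
\E f(Z+G)&\le\mathcal K+\log\E e^{f(G)}&&\text{for $f$ bounded below},\label{eq:dv}\\
|\E f(Z+G)-\E f(G)|&\le b\sqrt{2\mathcal K}&&\text{for $f$ that is $b$-Lipschitz in $\|\cdot\|_F$, if $\mathcal K<\infty$},\label{eq:lip}\\
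\mathcal K&\le\log\E e^{\langle Z,Z'\rangle}.\label{eq:second}
\end{align}
The first is the Donsker--Varadhan inequality, and the second is its standard consequence under Gaussian concentration \cite{blm}. The third follows from Jensen's inequality, because $\E e^{\langle Z,Z'\rangle}$ is the second moment of the likelihood ratio \cite{ingster}. Since $-\log(1-t)\le t+t^2$ for $|t|\le1/2$, a standard normal $g$ satisfies
\begin{equation}\label{eq:mgf}
\log\E e^{a(g^2-1)+bg}=-a-\tfrac12\log(1-2a)+\frac{b^2}{2(1-2a)}\le2a^2+b^2\qquad(|a|\le1/4).
\end{equation}
For $G$ of size $j\times j$, we have $\E\|G\|\le2\sqrt j$ and $\mathrm{Var}\|G\|\le1$ \cite{vershynin,blm}.

\subsubsection{Reduction to diagonal matrices}
The law of $G$ is invariant under orthogonal transformations on either side. Passing to a submatrix increases neither rank nor KL divergence, and padding both $A$ and $L$ with zeros changes neither. Hence we may assume $A=\diag(s_1,\dots,s_m)$. Write $A_{\le j}$ and $A_{>j}$ for its leading and trailing diagonal blocks. Then
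\begin{equation}\label{eq:blocks}
\Psi_r(A_{\le j})\le\Psi_r(A),\qquad \Psi_{r_1+r_2}(A)\le\Psi_{r_1}(A_{\le j})+\Psi_{r_2}(A_{>j}).
\end{equation}
The second inequality uses a direct sum of independent centers. An empty block costs zero.

\subsubsection{Splitting the spectrum}
Put $p_i=s_i^2/(s_i^2+\gamma)$ and $N=\sum_ip_i(1-p_i)$. For a cutoff $\tau\ge1$, define
\[
j=\#\{i:s_i^2\ge\tau\gamma\},\qquad x=\sum_{i\le j}(1-p_i),\qquad y=\sum_{i>j}p_i .
\]
For $i\le j$ we have $s_i^2+\gamma\le2s_i^2$, and for $i>j$ we have $s_i^2+\gamma\le2\tau\gamma$. With \eqref{eq:gamma}, this gives
\begin{equation}\label{eq:split}
y-x=r-j,\qquad x\le\gamma H_j\le2x,\qquad T_j\le2\tau\gamma y,\qquad x\le2N,\qquad y\le2\tau N .
\end{equation}

\subsection{Proof of Proposition \ref{prop:red}}
\begin{proof}
The chain rule gives
\[
\Kn=\Dn+\E\,\KL\big(\mathrm{law}(\Theta|\hat D_n)\,\|\,q_T(\cdot|\hat D_n)\big).
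\]
Given $\hat D_n$, the matrix $\Sigma_T$ is fixed. Multiplying on the right by $\Sigma_T^{-1/2}$ turns the inner divergence into $\KL(L+G\|\hat A+G)$, where $L$ has the conditional law of $\Theta^\circ\Sigma_T^{-1/2}$. This is at least $\Psi_r(\hat A)$. For a deterministic center it equals $\frac12\|L-\hat A\|_F^2$, which is minimized by truncation.

It remains to choose near-optimal laws measurably. If the divergence is finite, then $L$ is integrable and
\[
\KL(L+G\|A+G)=\KL(L+G\|G)-\langle\E L,A\rangle+\tfrac12\|A\|_F^2 .
\]
Thus $\Psi_r(A)-\frac12\|A\|_F^2$ is finite and concave, hence continuous. A law that is $\varepsilon$-optimal at $A$ is therefore $2\varepsilon$-optimal in a neighborhood of $A$. Countably many such neighborhoods cover $\R^{k\times d}$. The student uses the law attached to the first one that contains $\hat A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

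\subsubsection{A second moment bound for block rotations}
The perturbations below have the form of an orthogonal synchronization signal; compare \cite{pwbm}.

\begin{lemma}\label{lem:rot}
Let $O_a$ be finitely many independent Haar orthogonal $\ell\times\ell$ matrices, and let $\Lambda_a\succeq0$ be diagonal $\ell\times\ell$ matrices. Let $\epsilon_{ab}=\epsilon_{ba}\in\{0,\pm1\}$ with $\epsilon_{aa}=0$. Define a block matrix $Z$ and a scalar matrix $J$ by
\[
Z_{ab}=\epsilon_{ab}\Lambda_a^{1/2}O_aO_b^\top\Lambda_b^{1/2},\qquad J_{ab}=\epsilon_{ab}^2\|\Lambda_a\|\|\Lambda_b\| .
\]
If $\|J\|_F\le\ell/12$, then $\KL(Z+G\|G)\le18\|J\|_F^2$. Moreover, $\|J\|_F\le\sum_a\|\Lambda_a\|^2$ always holds.
\end{lemma}
\begin{proof}
The last claim is immediate. For an independent copy $Z'$, built from matrices $O'_a$,
\[
\langle Z,Z'\rangle=\sum_{a\ne b}\epsilon_{ab}^2\langle R_a,R_b\rangle,\qquad R_a=O_a^\top\Lambda_aO_a' .
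\]
The $R_a$ are independent. We claim that every convex $\phi$ satisfies
\begin{equation}\label{eq:cx}
\E\phi(R_a)\le\E\phi\big(\|\Lambda_a\|\sqrt{3/\ell}\;G\big).
\end{equation}
If $\Lambda_a\ne0$, then $\Lambda_a/\|\Lambda_a\|$ is an average of diagonal sign matrices. Jensen's inequality gives $\E\phi(R_a)\le\E\phi(\|\Lambda_a\|O)$ with $O$ Haar. In the polar decomposition $G=O|G|$, the factor $O$ is Haar and independent of $|G|$, and $\E|G|=\kappa I$ for a scalar $\kappa$. So $O=\E[G|O]/\kappa$. By H\"older's inequality,
\[
(\ell\kappa)^2\ge\frac{(\E\tr|G|^2)^3}{\E\tr|G|^4}=\frac{\ell^6}{\ell^2(2\ell+1)},
\]
so $\kappa^2\ge\ell/3$. Applying Jensen's inequality again, and then enlarging the Gaussian variance, proves \eqref{eq:cx}.

The function $e^{\langle Z,Z'\rangle}$ is convex in each $R_a$ separately. Replacing these matrices one at a time by independent Gaussians gives
\[
\E e^{\langle Z,Z'\rangle}\le\E\exp\Big(\frac3\ell\sum_{a,b}J_{ab}\langle G_a,G_b\rangle\Big)=\det(I-6J/\ell)^{-\ell^2/2}.
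\]
Since $\tr J=0$ and $\|6J/\ell\|\le1/2$, the logarithm is at most $\frac{\ell^2}{2}\|6J/\ell\|_F^2=18\|J\|_F^2$. Now apply \eqref{eq:second}.
\end{proof}

\subsubsection{Three constructions}
The first construction is a block version of the random-sign reduction in \cite{nobacktrack}.

\begin{lemma}[Sketching small singular values]\label{lem:tail}
For every $A$ and integer $\ell\ge1$, we have $\Psi_\ell(A)\le18\mu^2$, where $\mu=\|A\|^2+\|A\|_F^2/\ell$.
\end{lemma}
\begin{proof}
If $\mu>\ell/12$, the center $L=0$ costs $\|A\|_F^2/2\le\ell\mu/2\le6\mu^2$. Otherwise pad $A$ with zeros and cut it into consecutive diagonal blocks $\Lambda_1,\Lambda_2,\dots$ of size $\ell$. Since $\|\Lambda_{a+1}\|^2\le\|\Lambda_a\|_F^2/\ell$, we have $\sum_a\|\Lambda_a\|^2\le\mu$. Stack the matrices $\Lambda_a^{1/2}O_a$ into a matrix $U$ with $\ell$ columns, and put $L=UU^\top$. Its diagonal blocks are the $\Lambda_a$, so Lemma~\ref{lem:rot} applies to $L-A$.
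\end{proof}

\begin{lemma}[Coupling across a spectral gap]\label{lem:couple}
For $1\le r<m$, we have $\Psi_r(A)\le18(2T/H+T^2)$.
\end{lemma}
\begin{proof}
Put $\mu^2=2T/H+T^2$. If $\mu>1/12$, then \eqref{eq:trunc} gives $\Psi_r(A)\le\mu/2\le6\mu^2$. Otherwise take independent uniform signs $\xi_i$. Set $u_i=\xi_i(Hs_i)^{-1/2}$ for $i\le r$, set $v_i=\xi_is_i^{1/2}$ for $i>r$, and let
\[
L=\begin{pmatrix}A_{\le r}&uv^\top\\ vu^\top&vv^\top\end{pmatrix}.
\]
Because $u^\top A_{\le r}^{-1}u=1$, the Schur complement vanishes and $\rank L=r$. The matrix $L-A$ has the form in Lemma~\ref{lem:rot} with $\ell=1$. Since $\sum u_i^4=1/H$ and $\sum v_i^4=T$, we have $\|J\|_F^2\le\mu^2$.
\end{proof}

\begin{lemma}[Deleting a random subspace]\label{lem:head}
Let $A=\diag(s_1,\dots,s_j)$ with $H_j\ge2+\delta$. If the integer $\ell\ge1$ satisfies $\ell/s_j^2\le2^{-11}\delta^2H_j$, then $\ell<j$ and
\[
\Psi_{j-\ell}(A)\le576\log(9/\delta)\,\ell^2/H_j^2 .
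\]
\end{lemma}
\begin{proof}
The inequality $\ell<j$ follows from $H_j\le j/s_j^2$.

\emph{Case 1: $H_j\ge24$.} Starting from the smallest singular value, cut $A$ into consecutive blocks $A_1,A_2,\dots$ of size $\ell$. Fewer than $\ell$ of the largest values remain, and the center keeps them unchanged. Put $\sigma_a=\|A_a\|$ and $h=\sum_a\sigma_a^{-2}$. The first block contributes at most $\ell/s_j^2\le H_j/6$ to $H_j$. The block or remainder that follows $A_a$ contributes at most $\ell\sigma_a^{-2}$. Hence
\[
h\ge\frac{5H_j}{6\ell},\qquad w_a:=\frac{1}{h\sigma_a^2}\le\frac15,\qquad\sum_aw_a=1 .
\]
Stack the matrices $\sqrt{w_a}\,O_a$ into $V$, so that $V^\top V=I_\ell$. With $M=\bigoplus_aA_a/(1-w_a)$, use the center $M^{1/2}(I-VV^\top)M^{1/2}$ on these blocks. It has corank $\ell$, and its diagonal blocks are the $A_a$. Its error has the form in Lemma~\ref{lem:rot} with $\Lambda_a=w_aA_a/(1-w_a)$, and
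\[
\sum_a\|\Lambda_a\|^2\le\frac{25}{16h}\le\frac{2\ell}{H_j}\le\frac{\ell}{12}.
\]
The cost is at most $72\ell^2/H_j^2$.

\emph{Case 2: $H_j<24$.} Let $\Pi=A^{-2}/H_j$, so that $\tr\Pi=1$ and $\ell\|\Pi\|\le2^{-11}\delta^2$. Put $U=\Pi^{1/2}\Gamma$, where $\Gamma$ is a standard Gaussian $j\times\ell$ matrix. For a unit vector $v$ and $0<t\le1$, the Chernoff bound and \eqref{eq:mgf} give
\[
\mathbb P\big(\big|\|Uv\|^2-1\big|>t\big)\le2e^{-t^2/(8\|\Pi\|)}.
\]
The unit sphere has a $1/4$-net of at most $9^\ell$ points, and $\|U^\top U-I\|$ is at most twice the largest such deviation on the net \cite{vershynin}. Taking $t=\delta/8$, the event $\mathcal E=\{U^\top U\succeq(1-\delta/4)I\}$ has probability at least $1-2\cdot9^\ell e^{-4\ell}\ge1/2$.

Draw $U$ conditionally on $\mathcal E$, let $Q$ be the orthogonal projection onto its range, and set $L=A^{1/2}(I-Q)A^{1/2}$. An independent copy satisfies $Q'\preceq U'U'^\top/(1-\delta/4)$ and $AU'=\Gamma'/\sqrt{H_j}$. Therefore
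\[
\langle L-A,L'-A\rangle=\tr(AQAQ')\le\frac{\|Q\Gamma'\|_F^2}{(1-\delta/4)H_j}\le\frac{\|Q\Gamma'\|_F^2}{2+\delta/4}.
\]
In the expectation of the exponential of the right side, removing the conditioning on $\Gamma'$ costs a factor of at most $2$. Then $\|Q\Gamma'\|_F^2$ is chi-squared with $\ell^2$ degrees of freedom, so
\[
\E e^{\langle L-A,L'-A\rangle}\le2\Big(1-\frac{2}{2+\delta/4}\Big)^{-\ell^2/2}\le2(9/\delta)^{\ell^2/2}\le(9/\delta)^{\ell^2}.
\]
The claim follows from \eqref{eq:second} and $H_j<24$.
\end{proof}

\subsubsection{Proof of the theorem}
\begin{proof}
Use \eqref{eq:split} with $\tau=2^{12}/\delta^2$. It suffices to show $\Psi_r(A)\le C\tau^2\gamma^2$. For every integer $\ell'\ge y/2$, Lemma~\ref{lem:tail} gives
\begin{equation}\label{eq:tailcost}
\Psi_{\ell'}(A_{>j})\le18(\tau\gamma+4\tau\gamma)^2 .
\end{equation}
Here $\ell'=0$ is possible only if $y=0$, in which case the block is empty.

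\emph{Case 1: $y\ge2x$.} Then $r-j=y-x\ge y/2$. Keep $A_{\le j}$ exactly, and use \eqref{eq:blocks} and \eqref{eq:tailcost}.

\emph{Case 2: $y<2x$ and $x<1/2$.} The integer $y-x$ lies in $(-1,1)$, so $j=r$ and $y=x\le\min\{1/2,\gamma H\}$. Thus $T\le\tau\gamma$ and $T/H\le2\tau\gamma^2$. Apply Lemma~\ref{lem:couple}.

\emph{Case 3: $y<2x$, $x\ge1/2$ and $H_j<2+\delta$.} Since $H_r\ge2+\delta$, we have $j<r$. Then $T\le T_j\le4\tau\gamma x\le4\tau\gamma^2H_j\le12\tau\gamma^2$. Apply \eqref{eq:trunc}.

\emph{Case 4: $y<2x$, $x\ge1/2$ and $H_j\ge2+\delta$.} Put $\ell=\lceil x\rceil\le2x\le2\gamma H_j$. Then $\ell/s_j^2\le2H_j/\tau=2^{-11}\delta^2H_j$, and Lemma~\ref{lem:head} gives
\[
\Psi_{j-\ell}(A_{\le j})\le2304\log(9/\delta)\,\gamma^2 .
\]
The remaining rank is $r-j+\ell\ge y$. Conclude with \eqref{eq:blocks} and \eqref{eq:tailcost}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

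\subsubsection{A quadratic test}
Applying Eckart--Young to a shifted target is the device behind the variance bound of \cite{benzing,barnes}. We use a weighted form.

\begin{lemma}\label{lem:quad}
For $1\le r<m$, we have $\displaystyle\Psi_r(A)\ge\frac{\gamma^2N}{8(N+2\gamma)}$.
\end{lemma}
\begin{proof}
Let $\omega_i=s_i/(s_i^2+\gamma)$ and $\Omega=\diag(\omega_i)$. Then $\omega_is_i=p_i$, $\omega_i^2\le1/(4\gamma)$, and $\theta:=\sum_i\omega_i^2=N/\gamma$. Define
\[
f(Z)=\sum_{i,h}\omega_i\omega_hZ_{ih}^2-2\sum_i\omega_i(1-p_i)Z_{ii}.
\]
If $\rank L\le r$, the Eckart--Young theorem and $m-r=\sum_i(1-p_i)$ give
\[
f(L-A)=\|\Omega^{1/2}L\Omega^{1/2}-I\|_F^2-\sum_i(1-p_i)^2\ge m-r-\sum_i(1-p_i)^2=N .
\]
Hence every random center satisfies $\E f(L-A+G)=\E f(L-A)+\E f(G)\ge N+\E f(G)$. For $0<t\le\gamma$, \eqref{eq:mgf} yields
\[
\log\E e^{t(f(G)-\E f(G))}\le t^2(2\theta^2+4\theta).
\]
By \eqref{eq:dv}, $\Psi_r(A)\ge tN-t^2(2\theta^2+4\theta)$. Take $t=\gamma/(4\theta+8)$.
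\end{proof}

\subsubsection{Two eigenvalue estimates}
Write $\lambda_1(M)\le\lambda_2(M)\le\cdots$ for the eigenvalues of a symmetric $j\times j$ matrix $M$. Let $S=(G+G^\top)/2$, which is a standard Gaussian vector in the space of symmetric matrices. Define
\[
e(M)=\max_{z<\lambda_1(M)}\Big\{z-\tfrac12\tr(M-zI)^{-1}\Big\}.
\]
This is the classical formula for the edge of a free convolution with a semicircle law \cite{biane}; see \cite{lee} for fine asymptotics under regularity assumptions. We need an error bound that is uniform in $M$ and $j$, and we include a proof.

\begin{lemma}\label{lem:edge}
Every symmetric $M$ satisfies $|\E\lambda_1(M+S)-e(M)|\le\sqrt2$.
\end{lemma}
\begin{proof}
For $v>0$, let $u_v(M)=\max_{z<\lambda_1(M)}\{z-v\tr(M-zI)^{-1}\}$. The maximizer is the unique $z<\lambda_1(M)$ for which $R=(M-zI)^{-1}$ satisfies $v\tr R^2=1$. It is smooth in $(v,M)$ by the implicit function theorem. Differentiating gives, for a symmetric direction $B$,
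\[
\partial_vu_v=-\tr R,\qquad\nabla u_v=vR^2,\qquad
\nabla^2u_v[B,B]=-2v\tr(R^2BRB)+2v\frac{(\tr R^3B)^2}{\tr R^3}.
\]
As $\|R\|\le v^{-1/2}$, these derivatives are bounded uniformly in $M$ when $v$ stays in a compact subset of $(0,\infty)$. Using $\E[SRS]=\frac12(R+(\tr R)I)$ and $v\tr R^2=1$, the Laplacian is
\[
\Delta u_v=-\tr R-v\tr R^3+2v\frac{\tr R^6}{\tr R^3}.
\]
Since $R\succ0$, we have $0\le\tr R^6\le(\tr R^3)^2$. Therefore
\[
|\Delta u_v-\partial_vu_v|\le v\tr R^3\le v(\tr R^2)^{3/2}=v^{-1/2}.
\]
Put $\varphi(t)=\E u_{(1-t)/2}(M+\sqrt t\,S)$. Gaussian integration by parts gives $\varphi'=\frac12\E[\Delta u_v-\partial_vu_v]$, so $|\varphi'(t)|\le(2(1-t))^{-1/2}$. This bound integrates to $\sqrt2$ over $(0,1)$. We have $\varphi(0)=e(M)$. Finally, $\lambda_1-2\sqrt{vj}\le u_v\le\lambda_1$ shows that $\varphi(t)\to\E\lambda_1(M+S)$ as $t\to1$.
\end{proof}

\begin{lemma}\label{lem:gap}
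If $\lambda_1(M)=\dots=\lambda_i(M)$, then $\E\lambda_i(M+S)\le\E\lambda_1(M+S)+4\sqrt i$.
\end{lemma}
\begin{proof}
The case $i=1$ is trivial, and $i=j$ follows from $\E\|S\|\le2\sqrt j$. For $1<i<j$ we use a standard type of comparison for Dyson Brownian motion. From any strictly increasing initial vector, the system
\[
d\xi_a=db_a+\frac12\sum_{h\ne a}\frac{dt}{\xi_a-\xi_h},
\]
driven by independent Brownian motions $b_a$, has a unique strong solution. Its particles never collide, and $\xi(1)$ has the law of the spectrum of $\diag(\xi(0))+S$. This is \cite[Theorem 4.3.2 and Lemma 4.3.3]{agz}, with time rescaled.

Start a $j$-particle system $\xi$ at a small, strictly increasing perturbation of the spectrum of $M$. Let $\zeta$ be an $i$-particle system driven by $b_1,\dots,b_i$, whose initial gaps strictly exceed the first $i-1$ gaps of $\xi$. The gap $g=\xi_{a+1}-\xi_a$ has drift
\[
\frac1g-\frac g2\sum_{h\ne a,a+1}\frac1{(\xi_{a+1}-\xi_h)(\xi_a-\xi_h)},
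\]
and the same formula holds for $\zeta$. Every summand is positive.

Suppose there is a first time at which a gap of $\zeta$ equals the corresponding gap of $\xi$. At that time every distance in $\zeta$ is at least the corresponding distance in $\xi$, and the sum for $\xi$ has additional terms. So the $\zeta$-gap minus the $\xi$-gap has a strictly positive derivative. This difference is continuously differentiable, since the Brownian terms cancel, and it was positive at all earlier times. That is a contradiction.

It follows that
\[
\E[\xi_i(1)-\xi_1(1)]\le\E[\zeta_i(1)-\zeta_1(1)]\le\zeta_i(0)-\zeta_1(0)+4\sqrt i .
\]
Let the perturbation and the initial gaps of $\zeta$ tend to zero.
\end{proof}

\subsubsection{A spectral test}
\begin{lemma}\label{lem:spec}
Let $A=\diag(s_1,\dots,s_j)$, $q=j-r\ge1$ and $\eta\in(0,1]$. If $H_j\le2-\eta$ and $q/s_j^2\le\eta/2$, then
\[
\frac{\eta^2}{16}\sqrt{T_r(A)}\le3\sqrt{2\Psi_r(A)}+15q .
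\]
\end{lemma}
\begin{proof}
For $1\le i\le q$ and $B\in\R^{j\times j}$, define
\[
F_i(B)=\lambda_i\Big(\frac{B+B^\top}2\Big)+\tr A^{-1}-\frac12\tr(A^{-2}B),\qquad
w_i=\frac{s_{j-i+1}}{\sqrt{T_r(A)}}+\frac1{\sqrt q},\qquad F=\sum_{i=1}^qw_iF_i .
\]

\emph{Step 1: Lipschitz constant.} We have $\|w\|_2\le2$ and $\sum_iw_i\le2\sqrt q$. By the Hoffman--Wielandt inequality, the eigenvalue part of $F$ is $2$-Lipschitz. The linear part has Lipschitz constant at most $\sqrt q\,\|A^{-2}\|_F\le\sqrt{qH_j}/s_j\le1$. So $F$ is $3$-Lipschitz.

\emph{Step 2: the teacher.} Fix $i\le q$, and put $i'=j-i+1$ and $z=\eta s_{i'}/4$. Cauchy interlacing and Lemma~\ref{lem:edge} give $\E\lambda_i(A+S)\ge e(A_{\le i'})-\sqrt2$. For $h\le i'$,
\[
\frac1{s_h-z}\le\frac1{s_h}+\frac{z}{(1-\eta/4)s_h^2}.
\]
Consequently,
\[
e(A_{\le i'})\ge z\Big(1-\frac{1-\eta/2}{1-\eta/4}\Big)-\frac12\tr A^{-1}\ge\frac{\eta^2s_{i'}}{16}-\frac12\tr A^{-1}.
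\]
Thus $\E F_i(A+G)\ge\eta^2s_{i'}/16-\sqrt2$. Summing with the weights $w_i$,
\begin{equation}\label{eq:teacher}
\E F(A+G)\ge\frac{\eta^2}{16}\sqrt{T_r(A)}-3q .
\end{equation}

\emph{Step 3: an arbitrary center.} Fix $L$ of rank at most $r$, and put $M=(L+L^\top)/2$. The quadratic form of $M$ vanishes on $\ker L$, which has dimension at least $q$. Hence $a_i:=-\lambda_i(M)\ge0$ for $i\le q$. Put $a=\sum_{i\le q}a_i$.

Let $M_i$ be obtained from $M$ by raising its $i-1$ lowest eigenvalues to $-a_i$. Then $M_i\succeq M$ and $\tr(M_i-M)\le a$. By monotonicity of eigenvalues and Lemmas~\ref{lem:gap} and~\ref{lem:edge},
\[
\E\lambda_i(M+S)\le\E\lambda_i(M_i+S)\le e(M_i)+6\sqrt q .
\]
For $P\succ0$, expanding $\|P^{-1/2}-P^{1/2}A^{-1}\|_F^2\ge0$ gives $\tr P^{-1}\ge2\tr A^{-1}-\tr(A^{-2}P)$. Apply this with $P=M_i-zI$ for $z<-a_i$:
\begin{align*}
z-\tfrac12\tr(M_i-zI)^{-1}&\le z(1-H_j/2)-\tr A^{-1}+\tfrac12\tr(A^{-2}M_i)\\
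&\le-\frac{\eta a_i}2-\tr A^{-1}+\tfrac12\tr(A^{-2}M)+\frac a{2s_j^2}.
\end{align*}
Since $\tr(A^{-2}M)=\tr(A^{-2}L)$, we obtain $\E F_i(L+G)\le-\eta a_i/2+a/(2s_j^2)+6\sqrt q$. Using $w_i\ge q^{-1/2}$ and $q/s_j^2\le\eta/2$,
\begin{equation}\label{eq:student}
\E F(L+G)\le-\frac{\eta a}{2\sqrt q}+\frac{a\sqrt q}{s_j^2}+12q\le12q .
\end{equation}

\emph{Step 4: change of measure.} Average \eqref{eq:student} over any random center with finite divergence. Compare with \eqref{eq:teacher} using \eqref{eq:lip}, and take the infimum over centers.
\end{proof}

\subsubsection{Proof of the theorem}
\begin{proof}
Write $\Psi=\Psi_r(A)$.

\emph{Part (i).} By \eqref{eq:gamma}, $\sum_{i>r}p_i=\sum_{i\le r}(1-p_i)\le\gamma H$. Hence $N\le2\gamma H\le4\gamma$, and Lemma~\ref{lem:quad} gives $\gamma N\le48\Psi$. Put $\eta=\delta/2$ and use \eqref{eq:split} with $\tau=16/\eta$. Then
\begin{equation}\label{eq:smalltail}
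T_j\le4\tau^2\gamma N\le C\delta^{-2}\Psi .
\end{equation}
If $j\le r$, then $T\le T_j$ and we are done. Otherwise $q=j-r\le x\le2N\le8\gamma$. It follows that
\[
\frac q{s_j^2}\le\frac8\tau=\frac\eta2,\qquad H_j\le H+\frac q{s_j^2}\le2-\eta,\qquad q^2\le16\gamma N\le768\Psi .
\]
Apply Lemma~\ref{lem:spec} to $A_{\le j}$ and use \eqref{eq:blocks}. This gives $T-T_j\le C\delta^{-4}\Psi$. Adding \eqref{eq:smalltail} proves (i).

\emph{Part (ii).} If $H\le1$, apply (i) with $\delta=1$. If $H>1$, use \eqref{eq:split} with $\tau=1$. When $j\le r$, we have $T\le T_j\le4\gamma N$. When $j>r$, we have $N\ge\gamma H_j/4\ge\gamma/4$. In both cases $\gamma N\ge\frac14\min\{T,\gamma^2\}$. Lemma~\ref{lem:quad} now yields
\[
\Psi\ge\tfrac1{24}\min\{\gamma^2,\gamma N\}\ge\tfrac1{96}\min\{T,\gamma^2\}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:power}}
\begin{proof}
The left side of \eqref{eq:gamma} decreases in $\gamma$ and is at least $r$ at $\gamma=s_{2r}^2$. It is also at most $\lfloor r/2\rfloor+T_{\lfloor r/2\rfloor}/\gamma$. Thus $s_{2r}^2\le\gamma\le2T_{\lfloor r/2\rfloor}/r$, and
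\[
\gamma\asymp_\alpha\rho r^{-\alpha},\qquad T\asymp_\alpha\rho r^{1-\alpha},\qquad H\asymp_\alpha r^{1+\alpha}/\rho\asymp_\alpha T/\gamma^2 .
\]
Theorem~\ref{thm:low}(ii) gives the lower bound. If $H\ge3$, Theorem~\ref{thm:up} and \eqref{eq:trunc} give the upper bound. If $H<3$, then $T/\gamma^2$ is bounded in terms of $\alpha$, so \eqref{eq:trunc} suffices.
\end{proof}

\subsection{Proof of Corollary \ref{cor:case}}
\begin{proof}
\emph{Part (a).} The function $\sqrt{T_r(\cdot)}$ is the distance to the matrices of rank at most $r$, so it is $1$-Lipschitz. Its mean is at most $\sqrt{kd}$ at $L+G$, and at least $\sqrt{T_r(A)}-\sqrt{kd}$ at $A+G$. By \eqref{eq:lip} and \eqref{eq:trunc},
\begin{equation}\label{eq:fixed}
\sqrt{T_r(A)}-2\sqrt{kd}\le\sqrt{2\Psi_r(A)}\le\sqrt{T_r(A)} .
\end{equation}
We have $n\Sigma_T\to(\nu^2/\beta)\Sigma_X^{-1}$. For labels $WX_n+\nu G$, the teacher mean is
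\[
W(I-\lambda_0\Sigma_T)+(\beta/\nu)GX_n^\top\Sigma_T,
\]
and the last term has mean square $O(1/n)$. Applying this with $W=W_\star$ and then with $W=W_T$ gives
\[
\E\|W_T-W_\star\|_F^2=O(1/n),\qquad\E\|\bar W(\hat D_n)-W_\star\|_F^2=O(1/n).
\]
By convexity, as in \cite{lihe}, $\Dn\le\E\|(W_T-W_\star)X_n\|_F^2/(2\nu^2)=O(1)$. Also $\hat A/\sqrt n\to(\sqrt\beta/\nu)W_\star\Sigma_X^{1/2}$ in mean square. Proposition~\ref{prop:red} and \eqref{eq:fixed} give the limit.

\emph{Part (b).} Put $a=d^{-3/2}$, so that $\Sigma_T=(a/n)I$. The entries of $\sqrt n\,W_T$ are independent $\mathcal N(0,v)$ with $v=a+a^2$. Hence $B=\hat Y_nX_n^\top/\sqrt n$ has independent $\mathcal N(0,1+v)$ entries, and $\hat A=\sqrt a\,B$. The component of $\hat Y_n$ orthogonal to the rows of $X_n$ is independent standard noise, as it is for $Y_n$. Therefore
\[
\Dn=\frac{d^2}2\big(v-\log(1+v)\big)\le a^2d^2=\frac1d .
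\]
For any $A$, keep the first $j=\lfloor r/2\rfloor$ singular values and apply Lemma~\ref{lem:tail} to the rest with $\ell=r-j\ge r/2$. As $\|A_{>j}\|^2\le2\|A\|_F^2/r$, this gives $\Psi_r(A)\le288\|A\|_F^4/r^2$. Since $r\ge d/20$, we obtain $\E\Psi_r(\hat A)\le Ca^2d^2=C/d$. On the other hand,
\[
\E T_r(\hat A)\ge\E\|\hat A\|_F^2-r\,\E\|\hat A\|^2\ge a(1+v)\big(d^2-r(4d+1)\big)\ge\frac{ad^2}2=\frac{\sqrt d}2 .
\]
Both claims follow from Proposition~\ref{prop:red}.
\end{proof}

\end{document}
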